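# The number of scalar line searches needed for a Wolfe step in convex vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Lucambio Pérez and Prudente finds a strong Wolfe step for a vector optimization problem by repeatedly calling a scalar line search. We ask how many calls are needed when the ordering cone is not polyhedral. We consider cone-convex objectives, a given initial interval with bounded endpoint slopes, and deterministic methods that apply a black-box solver to scalarizations with an added linear term. Let $L=\log_2(1/\sigma)$, where the curvature parameter $\sigma$ tends to zero and the decrease parameter is at most $\sigma/2$. The optimal worst-case number of outer iterations is $\sqrt{2L}+O(\log L)$ for Lorentz cones of dimension at least three, and has order $\sqrt L$ for every non-polyhedral hyperbolicity cone. It has order $L^{2/3}$ for the worst cones in $\mathbb R^3$, and order $L$ for the worst cones in each higher dimension.

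**Keywords:** line search; Wolfe conditions; vector optimization; oracle complexity; hyperbolicity cones.

**Mathematics Subject Classification:** 90C29, 90C60

## 1 Introduction

Descent methods for vector optimization must choose one step-size for all the scalarizations determined by an ordering cone. Wolfe conditions for this purpose were introduced in [11], and an algorithm that enforces them was given in [12]. Each iteration of its selection phase passes one scalarization to an inner solver, such as that of Moré and Thuente [14], and tests the vector conditions at the returned point. Finite termination was proved for finitely generated cones, and the other cones were left open. Wolfe steps are now known to exist for general cones under boundedness assumptions, see [8, Theorem 3.1] and [13, Proposition 2.3]. These results do not say how much work is needed to find one.

The design of [12] suggests a quantitative question: *how many scalar line searches does one vector line search require?* We answer it for cone-convex objectives and deterministic methods, once an initial interval with bounded endpoint slopes is known. The inner solver is a black box, and a linear term may be added to the function that it receives.

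The answer depends on the geometry of the cone. Let $L=\log_2(1/\sigma)$, where $\sigma$ is the curvature parameter, and let the decrease parameter be at most $\sigma/2$. A polyhedral cone needs a bounded number of calls. Lorentz cones of dimension at least three need $\sqrt{2L}+O(\log L)$ calls, uniformly in the dimension. The order $\sqrt L$ persists for all non-polyhedral hyperbolicity cones, including the semidefinite cones. Over all cones, the worst order is $L^{2/3}$ in dimension three and $L$ from dimension four on. These upper bounds require no Lipschitz condition and no exact solution of a subproblem.

The linear term matters: without it, Lorentz cones already need $\Omega(L)$ outer iterations. The saving also survives when inner work is counted. For hyperbolicity cones and three-dimensional cones, under a fixed Lipschitz bound, $(1+o(1))L$ scalar derivative evaluations suffice in total. Bisection on a function with $m$ components uses up to $mL+O(1)$.

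To our knowledge, this question has not been studied. Evaluation bounds for scalar searches under smoothness assumptions appear in [3, 5], and a discrete analogue for the Pareto cone is solved in [6]. Alternating between a scalar equation and a new scalarization is also the principle of the Newton–Dinkelbach method, see [4], and of the safeguarded iteration for nonlinear eigenvalue problems, see [9]. Their fast rates rely on affine or smooth dependence on the parameter, whereas we use only monotonicity and continuity. Our analysis passes through a game reminiscent of the hyperplane game of [2]. It also uses Gårding's theory [7, 10], and the chord–tangent triangles and slope bisection of sandwich algorithms [15].

Section 2 fixes the model. Section 3 presents the algorithm, reduces the problem to a game, and states the main theorem. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses what remains open.

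**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $|J|$ for the length of an interval, and $t_+=\max\{t,0\}$. Implied constants may depend on the data $K,e,R$ introduced below.

## 2 Preliminaries

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with non-empty interior, and let $K^*$ be its positive polar cone. We write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}(K)$. Fix $e\in\operatorname{int}(K)$ and set
$$C:=\{w\in K^*:\langle w,e\rangle=1\},\qquad \varphi(y):=\max_{w\in C}\langle w,y\rangle=\min\{s:y\preceq se\}.$$
The function $\varphi$ is sublinear and monotone, and $\varphi(y+se)=\varphi(y)+s$. For the semidefinite cone with $e=I$, it is the largest eigenvalue.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable and $K$-convex, let $d$ be a $K$-descent direction at $x$, and put $\Phi(\alpha):=F(x+\alpha d)$. Then $\Phi'$ is nondecreasing with respect to $\preceq$. Suppose that a step-size with $\varphi(\Phi')\ge0$ is known. After rescaling, $\Phi$ belongs, for some $R\ge1$, to the class $\mathcal F_R$ of continuously differentiable $K$-convex functions on $[0,1]$ with
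$$\varphi(\Phi'(0))=-1,\qquad \varphi(\Phi'(1))\ge0,\qquad -Re\preceq\Phi'(0)\preceq\Phi'(1)\preceq Re.$$
The strong Wolfe conditions of [11, 12] become
$$\Phi(\alpha)\preceq\Phi(0)-\rho\alpha e,\qquad |\varphi(\Phi'(\alpha))|\le\sigma. \tag{1}$$
We assume throughout that $0<\rho\le\sigma/2$ and $\sigma<1$.

An *inner solver* receives $w\in C$, a level $c\in[\langle w,\Phi'(0)\rangle,\langle w,\Phi'(1)\rangle]$, and a tolerance $\eta>0$. It returns some $\alpha\in[0,1]$ with
$$|\langle w,\Phi'(\alpha)\rangle-c|\le\eta, \tag{2}$$
and no other information. This is a strong curvature condition for the convex scalar function $\langle w,\Phi(\alpha)\rangle-c\alpha$. The subproblems of [12] have $c=0$.

A *method* is a deterministic procedure that knows $K,e,R,\rho,\sigma$ and the values of $\Phi,\Phi'$ at $0$ and $1$. In each *outer iteration*, it either chooses a trial step-size directly or obtains one from the inner solver. It then evaluates $\Phi$ and $\Phi'$ there. Computations with known data are free.

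Let $N_K(\sigma)$ be the least $N$ such that some method produces a trial step-size satisfying (1) within $N$ outer iterations, for all $\Phi\in\mathcal F_R$ and all admissible answers of the inner solver. We put
$$L:=\log_2(1/\sigma),\qquad \varepsilon:=\frac{\sigma}{16R},\qquad \ell:=\log_2(1/\varepsilon)=L+O(1).$$

## 3 The line search algorithm

We measure progress in the space of derivatives. A *bracket* is an order interval $B=[u,v]:=\{y:u\preceq y\preceq v\}$ with $u\prec v$ and $\varphi(u)<0<\varphi(v)$. Its *margin* is
$$\mu(B):=\min\{-\varphi(u),\varphi(v)\}.$$
Every bracket contains a *crossing point*, that is, a point $z$ with $\varphi(z)=0$.

A *cut* $(w,c)$ is a hyperplane $\langle w,y\rangle=c$ with $w\in K^*\setminus\{0\}$. We may always scale it so that $w\in C$. A *reply* to the cut is a bracket $[u',v']\subset B$ that lies *above* it, meaning $\langle w,u'\rangle\ge c$, or *below* it, meaning $\langle w,v'\rangle\le c$.

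A *cutting rule* chooses each cut from the preceding brackets. It *wins in $N$ cuts* if, from any initial bracket in $[-e,e]$ and for any replies, a bracket of margin at most $\varepsilon$ occurs after at most $N$ cuts.

---

**Algorithm 1:** Wolfe line search driven by a cutting rule

Define $g(\alpha):=\big(\Phi'(\alpha)+\tfrac34\sigma e\big)/(2R)$.

**Step 0.** *Initialization*

Set $a\leftarrow0$, $b\leftarrow1$, $s\leftarrow-\varepsilon$, and $t\leftarrow\varepsilon$.

**Step 1.** *Choosing the cut*

Submit the bracket $[g(a)+se,\ g(b)+te]$ to the rule, and obtain a cut $(w,c)$ with $w\in C$. Put $s':=(2s+t)/3$ and $t':=(s+2t)/3$.

**Step 2.** *Replies that need no search*

If $\langle w,g(a)\rangle\ge c-t'$, set $s\leftarrow t'$ and go to Step 1. If $\langle w,g(b)\rangle\le c-s'$, set $t\leftarrow s'$ and go to Step 1.

**Step 3.** *Scalar search*

Use the inner solver to find $\alpha$ with $c-t'\le\langle w,g(\alpha)\rangle\le c-s'$.

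**Step 4.** *Test and update*

If $|\varphi(g(\alpha))|\le2\varepsilon$, **stop**. Otherwise, set $(a,s)\leftarrow(\alpha,t')$ if $\varphi(g(\alpha))<0$, and $(b,t)\leftarrow(\alpha,s')$ if $\varphi(g(\alpha))>0$. Go to Step 1.

---

The shift in $g$ makes the decrease condition automatic. The numbers $s<t$ absorb the error of the inner solver, so that the rule always receives an exact reply.

**Lemma 1.** *If the cutting rule wins in $N$ cuts, then Algorithm 1 finds a step-size satisfying (1) with at most $N$ calls to the inner solver. In particular, $N_K(\sigma)\le N$.*

*Proof.* Initially,
$$a<b,\qquad \varphi(g(a))<-2\varepsilon,\qquad \varphi(g(b))>2\varepsilon,\qquad -\varepsilon\le s<t\le\varepsilon, \tag{3}$$
and the first bracket lies in $[-e,e]$. If both tests at Step 2 fail, Step 3 is a subproblem of the form (2), and its solutions lie in $(a,b)$ by monotonicity. Every update preserves (3) and produces a reply to the cut. By (3), all submitted brackets have margin greater than $\varepsilon$. Hence the algorithm stops before completing the $N$-th reply.

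The stopping test says that $-\sigma\le\varphi(\Phi'(\alpha))\le-\sigma/2$. By $K$-convexity, it also gives $\Phi(\alpha)-\Phi(0)\preceq\alpha\Phi'(\alpha)\preceq-\rho\alpha e$. $\square$

The next lemma shows that the game also yields lower bounds, although a method sees function values and may choose trial points freely.

**Lemma 2.** *Let $M>0$, and let $\mathcal B_0,\dots,\mathcal B_N$ be non-empty families of brackets in $\operatorname{int}[-Me,Me]$, all with margin greater than $M\sigma$. Suppose that, for every $k<N$, every $B\in\mathcal B_k$ and every cut, some member of $\mathcal B_{k+1}$ lies in $\operatorname{int}(B)$ and is disjoint from the cut. Then $N_K(\sigma)>N$, even if the inner solver is exact. If the assumption holds only for cuts with $c=0$, the bound holds for methods that always take $c=0$.*

*Proof.* By scaling, assume $M=1$. We first describe a modification of a function whose derivative runs affinely from $u$ to $v$ on an interval $I$. Let $u\prec u'\prec v'\prec v$. Choose $\zeta>0$ with $u+\zeta e\prec u'$ and $v'\prec v-\zeta e$. Replace the derivative on $I$ by the piecewise affine path through
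$$u,\quad u+\zeta e+\xi,\quad u',\quad v',\quad v-\zeta e,\quad v,$$
whose five pieces occupy the fractions $\lambda,\theta,\theta,\theta,1-\lambda-3\theta$ of $I$.

For $(\lambda,\theta,\xi)=(1/2,0,0)$, the mean of this path is $(u+v)/2$. The mean is affine in $\xi\in\mathbb R^m$, with coefficient $(\lambda+\theta)/2$. Thus, for all $(\lambda,\theta)$ near $(1/2,0)$ with $\theta>0$, a small $\xi$ restores that mean and keeps the path strictly increasing. The function and its derivative are then unchanged outside $\operatorname{int}(I)$. The new derivative runs affinely from $u'$ to $v'$ on a subinterval $I'$. By choosing $\lambda$ and then a small $\theta$, we can make $I'$ avoid any prescribed point.

Start from $\Phi(\alpha)=(\alpha^2-\alpha)e$, and modify it so that $\Phi'$ joins the endpoints of some $B_0\in\mathcal B_0$ on an interval $I_0$. Suppose that $B_k$ and $I_k$ have been constructed. If the method calls the solver with $(w,c)$, choose $B_{k+1}\subset\operatorname{int}(B_k)$ disjoint from that cut. If it chooses a trial point directly, choose any $B_{k+1}\subset\operatorname{int}(B_k)$ in $\mathcal B_{k+1}$ and make $I_{k+1}$ avoid that point. Modify $\Phi$ on $I_k$, and answer exactly according to the modified function.

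In both cases, the trial point $\alpha$ lies outside $I_{k+1}$, so later modifications preserve the answer. By monotonicity, $|\varphi(\Phi'(\alpha))|\ge\mu(B_{k+1})>\sigma$. The final function belongs to $\mathcal F_1\subset\mathcal F_R$, and none of the first $N$ trial points satisfies (1). $\square$

We can now state the main result. Hyperbolicity cones are recalled in Section 4.3.

**Theorem 1.** *Fix $K$, $e$ and $R\ge1$. In the model of Section 2, the following hold as $\sigma\to0$, uniformly for $0<\rho\le\sigma/2$.*

1. *If $K$ is a Lorentz cone and $m\ge3$, then $N_K(\sigma)=\sqrt{2L}+O(\log L)$. The implied constant depends only on $R$.*
2. *If $K$ is a non-polyhedral hyperbolicity cone of a polynomial of degree $\nu$, then*
$$\sqrt{2L}-O(\log L)\le N_K(\sigma)\le3\nu\sqrt L+O(1).$$
3. *If $m=3$, then $N_K(\sigma)=O(L^{2/3})$. For some $K$ and $e$ in $\mathbb R^3$, we have $N_K(\sigma)=\Omega(L^{2/3})$.*
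4. *For every cone, $N_K(\sigma)\le L+O(1)$. For each $m\ge4$, some $K$ and $e$ in $\mathbb R^m$ satisfy $N_K(\sigma)=\Omega(L)$.*

The upper bounds follow from Lemma 1 and Propositions 1–4. The lower bounds are Propositions 5–7.

## 4 Cutting rules

Throughout this section, $\ell$ is large and $[u,v]$ denotes the current bracket. We may assume that all margins encountered exceed $\varepsilon$, since otherwise the rule has won.

### 4.1 General cones

For $w\in C$, a reply above the cut $(w,-\varepsilon)$ has margin at most $\varepsilon$. If $C$ is a polytope, no bracket lies below these cuts for all its vertices. Thus $N_K$ is bounded for polyhedral cones.

A *halving cut* with normal $w$ has level $\langle w,u+v\rangle/2$. It reduces $\langle w,v-u\rangle$ by at least one half. Fix $\bar w\in C\cap\operatorname{int}(K^*)$. Then $\|p\|=O(\langle\bar w,p\rangle)$ for $p\in K$.

**Proposition 1.** *For every cone, some rule wins in $\ell+O(1)$ cuts.*

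*Proof.* After $k$ halving cuts with normal $\bar w$, we have $2\mu(B)\le\varphi(v)-\varphi(u)\le\varphi(v-u)=O(2^{-k})$. $\square$

Two of the faster rules begin by locating the bracket relative to the apex of the cone.

**Lemma 3.** *For every integer $k\ge0$, with $k+\lceil\log_2\ell\rceil+1$ cuts one can either win or find $r>0$ such that*
$$r\le\langle\bar w,-y\rangle\le(1+2^{-k})r\quad\text{for all }y\in B.$$

*Proof.* After the cut $(\bar w,-\varepsilon)$, we have $\varepsilon\le\langle\bar w,-y\rangle\le1$ on $B$. Now cut repeatedly at the geometric mean of the current bounds. After $j=k+\lceil\log_2\ell\rceil$ such cuts, their ratio is at most $2^{\ell2^{-j}}\le1+2^{-k}$. $\square$

### 4.2 Lorentz cones

Let $K=\{(y_0,\bar y):y_0\ge\|\bar y\|\}$. Its automorphisms act transitively on its interior, so we may take $e=\bar w=(1,0)$. Then $\varphi(y)=y_0+\|\bar y\|$.

We use a slightly inclined supporting hyperplane. It nearly halves the length of the bracket and, at the same time, multiplies the margin by a factor proportional to that length.

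**Proposition 2.** *For Lorentz cones, some rule wins in $\sqrt{2\ell}+O(\log\ell)$ cuts, with an absolute implied constant.*

*Proof.* Apply Lemma 3 with $k=2$. For any subsequent bracket, put
$$\Delta:=v_0-u_0>0,\qquad \delta:=\Delta/r\le1/4,\qquad h:=\mu(B).$$
Choose $z\in\{u,v\}$ with $|\varphi(z)|=h$. Since $\|\bar v\|>-v_0\ge r$, we have $\|\bar z\|\ge r-\Delta$. Define $\omega:=\bar z/\|\bar z\|$ and $\chi(y):=y_0+\langle\omega,\bar y\rangle$, so that $\chi(z)=\varphi(z)$.

For $y\in B$, one of the vectors $p=\pm(y-z)$ belongs to $K$, and $p_0\le\Delta$. Hence $\langle\omega,\bar y\rangle\ge r-2\Delta\ge r/2$. The component $\bar y_\perp$ orthogonal to $\omega$ satisfies
$$\|\bar y_\perp\|^2\le p_0^2-\langle\omega,\bar p\rangle^2\le2\Delta\chi(p)\le2\Delta\big(h+|\chi(y)|\big).$$
Therefore,
$$0\le\varphi(y)-\chi(y)\le\frac{\|\bar y_\perp\|^2}{2\langle\omega,\bar y\rangle}\le2\delta\big(h+|\chi(y)|\big). \tag{4}$$

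Put $y_0^*:=(u_0+v_0)/2$ and $\lambda:=4\ell\delta h/\Delta$. Make the cut
$$\chi(y)+\lambda(y_0-y_0^*)=0,$$
whose normal $(1+\lambda,\omega)$ belongs to $K^*$.

If the reply is above, then $\chi(u')\le\varphi(u')<0$ gives $u_0'>y_0^*$. Moreover, $-\varphi(u')\le-\chi(u')\le2\ell\delta h$.

If the reply is below, then $\chi(v')\le2\ell\delta h$. By (4) and $\varphi(v')>0$, we also have $\chi(v')\ge-4\delta h$. It follows that $v_0'-y_0^*\le\Delta/\ell$ and, again by (4), that $\varphi(v')\le(3\ell+2)\delta h$.

In both cases,
$$\delta'\le(1/2+1/\ell)\delta,\qquad h'\le4\ell\delta h.$$
After $j\le\ell$ such cuts, $\delta_j\le2^{1-j}$. Since $h_0\le1$, we obtain
$$\log_2h_j\le j\log_2(8\ell)-j(j-1)/2.$$
This is at most $-\ell$ once $j\ge\sqrt{2\ell}+2\log_2(8\ell)+1$. $\square$

### 4.3 Hyperbolicity cones

A homogeneous polynomial $P$ of degree $\nu$, with $P(e)=1$, is *hyperbolic* if $t\mapsto P(te-y)$ has only real roots for every $y$. Its hyperbolicity cone $K$ consists of those $y$ for which all the roots are nonnegative. The determinant gives the semidefinite cone.

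We use the following facts from Gårding's theory, see [10, Section 2, in particular Theorems 2.9, 2.12 and 2.15]. For every $x\in\operatorname{int}(K)$,
$$P(tx-y)=P(x)\prod_{i=1}^\nu\big(t-\lambda_i^x(y)\big)$$
with real eigenvalues $\lambda_1^x(y)\ge\dots\ge\lambda_\nu^x(y)$, and:

- $y\in K$ if and only if $\lambda_\nu^x(y)\ge0$, and $\lambda_i^x(y+tx)=\lambda_i^x(y)+t$;
- each $\lambda_i^x$ is positively homogeneous and monotone with respect to $\preceq$;
- the number $n_+(y)$ of positive eigenvalues does not depend on $x$;
- $\sum_i\lambda_i^x(y)=\langle w_x,y\rangle$, where $w_x:=\nabla P(x)/P(x)\in K^*\setminus\{0\}$.

**Proposition 3.** *For a hyperbolicity cone of degree $\nu$, some rule wins in $3\nu\sqrt\ell+O(1)$ cuts.*

*Proof.* Put $k:=\lceil\sqrt\ell\rceil$ and $\delta:=2^{-k}/\nu$. We follow two quantities:
$$P(-u)\qquad\text{and}\qquad j(B):=n_+\big(v-(1-\delta)u\big).$$
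By monotonicity of the eigenvalues, neither increases when the bracket shrinks. Since $\varepsilon e\preceq-u\preceq e$, we have $\varepsilon^\nu\le P(-u)\le1$. Since $v-(1-\delta)u\succeq v$ and $v\notin-K$, we have $1\le j(B)\le\nu$.

At the start of a round, put $x:=-u$ and $j:=j(B)$. The identity $v-(1-\delta)u=(v-u)-\delta x$ shows that $\lambda_i^x(v-u)\le\delta$ for $i>j$. Make the cut
$$\langle w_x,y-u\rangle=j-\delta.$$

*(a) The reply is above.* The vector $q:=u'-u$ satisfies $0\preceq q\preceq x$ and $q\preceq v-u$. Its eigenvalues lie in $[0,1]$, those of index greater than $j$ are at most $\delta$, and their sum is at least $j-\delta$. Hence $\lambda_1^x(q)\ge1-\nu\delta$, and
$$P(-u')=P(x)\prod_i\big(1-\lambda_i^x(q)\big)\le2^{-k}P(-u).$$
This ends the round.

*(b) The reply is below.* The eigenvalues of $v'-u$ are nonnegative and have sum at most $j-\delta$. Thus $\lambda_j^x(v'-u)\le1-\delta/\nu$, that is, $\lambda_j^x(v')\le-\delta/\nu$. Also, $\langle w_x,v'-u'\rangle\le\nu$.

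Make $\lceil2\log_2(\nu/\delta)\rceil$ halving cuts with normal $w_x$, obtaining $[u'',v'']$. Then $\langle w_x,v''-u''\rangle\le\delta^2/\nu$, so $v''-u''\preceq(\delta^2/\nu)x$. Consequently,
$$v''-(1-\delta)u''=\delta v''+(1-\delta)(v''-u'')\preceq\delta v'+(\delta^2/\nu)x.$$
The $j$-th eigenvalue of the last vector is nonpositive. Hence this round decreases $j(B)$.

There are at most $\nu\ell/k+1$ rounds of type (a), each with one cut. There are at most $\nu$ rounds of type (b), each with $2k+O(1)$ cuts. $\square$

### 4.4 Three-dimensional cones

We now make no assumption on the boundary of $K$.

**Proposition 4.** *For every cone in $\mathbb R^3$, some rule wins in $O(\ell^{2/3})$ cuts.*

*Proof.* Put $q:=\lceil\ell^{1/3}\rceil$, $k:=q^2$ and $\delta:=2^{-2k}$. By Lemma 3, after $O(k)$ cuts we have
$$r\le\langle\bar w,-y\rangle\le(1+\delta)r\quad\text{on }B. \tag{5}$$
Consider the planar convex body $S:=\{x\in K:\langle\bar w,x\rangle=1\}$. The *shadow* of $B$ is the set of points $z/\langle\bar w,z\rangle\in\partial S$, where $z$ ranges over the crossing points of $B$. It shrinks with $B$. By (5), the bracket has diameter $O(\delta r)$ and its crossing points have norm $O(r)$. Hence the shadow has diameter $O(\delta)$.

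Cover $\partial S$ by the interiors of finitely many closed arcs, each the graph of a Lipschitz convex function in suitable orthonormal coordinates. For large $\ell$, the shadow lies in one of them. For a closed subarc $A$, let $T(A)$ be the area of the triangle formed by its chord and its one-sided tangents at the endpoints. Set $T(A)=0$ if $A$ is a segment or a point.

*Claim. If the shadow lies in $A$ and $T(A)>0$, then $O(q)$ cuts confine it to a subarc $A'$ with $T(A')\le11\cdot2^{-k}T(A)$.*

The two tangents support $S$, so they are the zero sets of some $w_1,w_2\in K^*$. Scale these vectors so that the endpoints of $A$ are $(0,1)$ and $(1,0)$ in the coordinates $\xi_i=\langle w_i,x\rangle$. Apart from a possible vertical segment at $\xi_1=0$, the arc is the graph of a convex nonincreasing function $\gamma:[0,1]\to[0,1]$. For every subarc $A'$, in these coordinates,
$$T(A')/T(A)\le\operatorname{width}(A')\cdot\operatorname{height}(A'),$$
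because its triangle lies in the lower half of its bounding rectangle. It therefore suffices to make the width or the height at most $11\cdot2^{-k}$.

Define $X_i(y):=\langle w_i,-y\rangle/r$. By (5), a crossing point $z$ with shadow $(\xi_1,\xi_2)$ satisfies
$$\xi_i\le X_i(z)\le\xi_i+\delta. \tag{6}$$
Given $\xi$, the two cuts $X_1=\xi$ and $X_1=\xi+\delta$ thus confine the first coordinate of the shadow to $[0,\xi]$, to $[\xi,1]$, or to $[\xi-\delta,\xi+\delta]$. In the last case the claim holds. Otherwise, we have compared the shadow with $\xi$.

By convexity, $|\gamma'|\le2^k$ almost everywhere on $[2^{-k},1]$. Divide this interval into $O(k2^q)$ intervals such that, on each of them, either $|\gamma'|\le2^{-k}$ almost everywhere, or
$$s\le|\gamma'|\le(1+2^{-q})s\quad\text{almost everywhere, for some }s\ge2^{-k}. \tag{7}$$
Add the interval $[0,2^{-k}]$. A binary search with $O(q)$ comparisons confines $\xi_1$ to one of these intervals, say $J$. Unless (7) holds on $J$, the width or the height is at most $2^{-k}$, and we are done.

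Assume (7). Then $s\xi_1+\xi_2$ varies by at most $2^{-q}s|J|$ on the arc over $J$. By (6), the values of $sX_1+X_2$ at all crossing points lie in a known open interval of length
$$2^{-q}s|J|+2(1+s)\delta.$$
Cut at both ends of that interval. Every reply contains a crossing point, so the resulting bracket lies between the two hyperplanes. Since $\langle w_2,v-u\rangle\ge0$, the variation of $X_1$ on this bracket is
$$\langle w_1,v-u\rangle/r\le2^{-q}|J|+2(1+1/s)\delta.$$
By (6), we can replace $J$ by a subinterval of length at most $2^{-q}|J|+5\cdot2^{-k}$. After $q$ repetitions, its length is at most $11\cdot2^{-k}$. This proves the claim.

After $O(\ell/k)$ applications of the claim, the shadow lies in an arc $A$ with $T(A)\le\varepsilon^3$. Let $H$ be the largest distance from $A$ to the line of its chord, with $H=0$ if $A$ is a point. Since $A$ lies on one of the fixed Lipschitz graphs, $H$ is at most a constant times the chord length. Thus $H^2=O(T(A))$.

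It follows that $A$ is within $O(\varepsilon^{3/2})$ of a supporting line of $S$. This line is the zero set of some $w\in C$. Since $C$ is bounded and $\langle\bar w,-z\rangle\le1$, every crossing point $z$ satisfies $\langle w,z\rangle>-\varepsilon$. The reply to $(w,-\varepsilon)$ must therefore be above, and the rule wins. The total number of cuts is $O(k+q\ell/k)=O(\ell^{2/3})$. $\square$

### 4.5 The cost of the inner solver

We now charge one unit for each scalar derivative $\langle w,\Phi'(\alpha)\rangle$, including those used in the scalar searches, and $m$ units for the vector $\Phi'(\alpha)$.

**Corollary 1.** *Let $K$ be a hyperbolicity cone or a cone in $\mathbb R^3$, and fix $\Lambda>0$. Suppose that $\Phi\in\mathcal F_R$ satisfies $\Phi'(\beta)-\Phi'(\alpha)\preceq\Lambda(\beta-\alpha)e$ for $\alpha\le\beta$. Then a step-size satisfying (1) can be found at total cost $L+O(L^{5/6})$, where the constant also depends on $\Lambda$.*

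*Proof.* Use a rule that wins in $N=O(L^{2/3})$ cuts. Perform Step 3 by scalar bisection on $[a,b]$, in blocks of $j:=\lceil L^{1/6}\rceil$ steps. If a block solves the subproblem, go to Step 4. Otherwise, it ends with an interval $[a',b']$ such that
$$\langle w,g(a')\rangle<c-t',\qquad \langle w,g(b')\rangle>c-s'.$$
Evaluate $g$ at both ends, and stop if either passes the test at Step 4. If $\varphi(g(a'))>0$, set $(b,t)\leftarrow(a',s')$. If $\varphi(g(b'))<0$, set $(a,s)\leftarrow(b',t')$. Either update is a reply to the cut. In the remaining case, set $(a,b)\leftarrow(a',b')$ and continue with the same cut.

All these updates preserve (3), which implies $b-a>\sigma/(2\Lambda)$. The remaining case divides $b-a$ by $2^j$, so it occurs at most $(L+O(1))/j$ times. The total cost is at most
$$\big((L+O(1))/j+N\big)(j+2m)=L+O(L^{5/6}).\qquad\square$$

## 5 Lower bounds

### 5.1 Cones with a curved boundary

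Fix $p_1,p_2\in\mathbb R^m$ and define
$$\gamma(r):=\varphi(p_1+rp_2),\qquad z(r):=p_1+rp_2-\gamma(r)e.$$
Then $\gamma$ is convex and $\varphi(z(r))=0$. For $h,\delta>0$ and $[a-\delta,a+\delta]\subset[1/2,1]$, the set
$$B(a,\delta,r,h):=\big[(a+\delta)z(r)-he,\ (a-\delta)z(r)+he\big]$$
is a bracket of margin $h$.

**Lemma 4.** *Let $0<\theta<1/2$ and $\tau,h'>0$. Suppose that $\gamma$ is differentiable on $J:=[r-\tau/(\theta\delta),\,r+\tau/(\theta\delta)]$, and let $V$ be the increase of $\gamma'$ over $J$. Assume that*
$$\tau V<h-h',\qquad 8h'<\gamma(r-\tau)-2\gamma(r)+\gamma(r+\tau). \tag{8}$$
*Put $\delta':=(1/2-\theta)\delta$. Then the six brackets $B(a',\delta',r',h')$, with $a'=a\pm\delta/2$ and $r'\in\{r-\tau,r,r+\tau\}$, lie in the interior of $B(a,\delta,r,h)$. Every cut is disjoint from at least one of them.*

*Proof.* Let $0<b'<b\le1$ with $b-b'\ge\theta\delta$, and let $\{r_1,r_2\}=\{r,r'\}$. The point $r_3:=(br_1-b'r_2)/(b-b')$ belongs to $J$, and $(b-b')(r_3-r_1)=b'(r_1-r_2)$. By the mean value theorem,
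$$\varphi\big(bz(r_1)-b'z(r_2)\big)=(b-b')\big(\gamma(r_3)-\gamma(r_1)\big)-b'\big(\gamma(r_1)-\gamma(r_2)\big)\le\tau V.$$
Apply this with $(b,b',r_1)=(a+\delta,a'+\delta',r)$ and with $(b,b',r_1)=(a'-\delta',a-\delta,r')$. By (8), we obtain $\varphi(u-u')<0$ and $\varphi(v'-v)<0$, which proves the inclusion.

Now let $(w,c)$ be a cut with $w\in C$. The function $Q(r):=\langle w,z(r)\rangle$ is nonpositive, and $Q+\gamma$ is affine. By (8) and $a\ge1/2$, the second difference of $aQ-c$ has absolute value greater than $4h'$. Thus $|aQ(r')-c|>h'$ for one of the three points $r'$.

If $aQ(r')-c>h'$, take $a'=a-\delta/2$. Then $\langle w,u'\rangle\ge aQ(r')-h'>c$. Otherwise, take $a'=a+\delta/2$. Then $\langle w,v'\rangle\le aQ(r')+h'<c$. $\square$

**Proposition 5.** *If $K$ is semialgebraic and not polyhedral, then $N_K(\sigma)\ge\sqrt{2L}-O(\log L)$. This applies to all non-polyhedral hyperbolicity cones. For Lorentz cones, the implied constant is absolute.*

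*Proof.* The function $\varphi$ is semialgebraic. Hence it is twice continuously differentiable on a dense open set with finitely many connected components, see [1]. If its Hessian vanished on that set, then, by convexity, $\varphi$ would be the maximum of finitely many affine functions, and $K$ would be polyhedral. We can therefore choose $p_1,p_2$ and $G\ge1$ such that $G^{-1}\le\gamma''\le G$ on $[-1,1]$. For Lorentz cones, two coordinate vectors give $\gamma(r)=\sqrt{1+r^2}$ in every dimension $m\ge3$.

Given $N\ge2$, put $\theta:=1/(4N)$, $h_0:=\theta/16$, and
$$\delta_k:=\tfrac14(\tfrac12-\theta)^k,\qquad \tau_k^2:=\frac{\theta\delta_kh_k}{4G},\qquad h_{k+1}:=\frac{\tau_k^2}{9G}.$$
Start from $B(3/4,\delta_0,0,h_0)$ and apply Lemma 4 repeatedly.

The numbers $\tau_k/(\theta\delta_k)$ start at no more than $1/4$ and decrease at least by half at each step. Thus all the intervals $J$ lie in $[-1,1]$. Conditions (8) hold because
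$$\tau_kV\le\frac{2G\tau_k^2}{\theta\delta_k}=\frac{h_k}{2},\qquad h_{k+1}<\frac{h_k}{2},$$
and the second difference is at least $\tau_k^2/G=9h_{k+1}$.

For $k\le N$, we have $\delta_k\ge2^{-k-3}$. Hence $\log_2(1/h_N)\le N^2/2+O(N\log N)$. All the brackets lie in a fixed multiple of $[-e,e]$, so Lemma 2 applies with $N=\sqrt{2L}-O(\log L)$. $\square$

### 5.2 A worst cone in dimension three

We make the problem harder by concentrating the curvature on a thin Cantor set. Put
$$\tau_k:=2^{-8k^{3/2}},\qquad X:=\sum_{k\ge0}\xi_k\tau_k,$$
where the $\xi_k$ are independent and uniform on $\{-1,0,1\}$. Define
$$K:=\{y\in\mathbb R^3:y_3\ge\mathbb E(y_1X-y_2)_+\},\qquad e:=(0,0,1). \tag{9}$$
This cone is closed and convex, and contains $e$ in its interior. It is pointed because $X$ is not constant.

**Proposition 6.** *For the cone (9), $N_K(\sigma)=\Omega(L^{2/3})$.*

*Proof.* Take $p_1=(1,0,0)$ and $p_2=(0,1,0)$, so that $\gamma(r)=\mathbb E(r-X)_+$.

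We have $\sum_{i>j}\tau_i\le\tau_j/4$, and the sums $\sum_{i\le j}\xi_i\tau_i$ are at least $\tau_j$ apart. An interval of length at most $\tau_j$ therefore meets at most two of the corresponding clusters of values of $X$, and has probability at most $3^{-j}$. In particular, $X$ has no atoms, and $\gamma'$ is its distribution function.

If $r$ is a possible value of $\sum_{i<k}\xi_i\tau_i$, then $|X-r|\le\tau_k/4$ with probability at least $3^{-k-1}$. Hence
$$\gamma(r-\tau_k)-2\gamma(r)+\gamma(r+\tau_k)=\mathbb E(\tau_k-|X-r|)_+\ge3^{-k}\tau_k/4.$$

Apply Lemma 4 repeatedly, starting from $B(3/4,1/4,0,2)$, with
$$\theta:=1/4,\qquad \delta_k:=4^{-k-1},\qquad h_0:=2,\qquad h_{k+1}:=3^{-k}\tau_k/36.$$
The second condition in (8) has just been verified. For the first, it suffices to show that $\tau_kV\le h_k/2$. This is clear for $k=0$.

For $k\ge1$, put $j:=k-\lceil\sqrt k\rceil$. Since $k^{3/2}-j^{3/2}\ge k$, we have $|J|=2^{2k+5}\tau_k\le\tau_j$. Thus $V\le3^{-j}\le3^{1-k+\sqrt k}$. Also,
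$$\tau_{k-1}/\tau_k\ge2^{8\sqrt k}\ge72\cdot3^{\sqrt k}.$$
Therefore $\tau_kV\le3^{1-k}\tau_{k-1}/72=h_k/2$, as required.

Finally, $\log_2(1/h_N)=O(N^{3/2})$, and Lemma 2 completes the proof. $\square$

### 5.3 A worst cone in higher dimensions

A fourth dimension allows a self-similar construction, in which each cut reduces the margin only by a constant factor.

**Proposition 7.** *For each $m\ge4$, there are $K$ and $e$ in $\mathbb R^m$ with $N_K(\sigma)=\Omega(L)$.*

*Proof.* Put $\lambda:=10^{-5}$, $\pi_i(s):=(s-i)^2$ for $i=0,1,2$, and $\pi_3(s):=2(s-3)^2$. Then
$$1+s^2=-\tfrac12\pi_0+5\pi_1-\tfrac{11}2\pi_2+\pi_3. \tag{10}$$
The coefficients in (10) have sum zero, and their absolute values have sum $12$.

For a word $I=i_0\dots i_{k-1}$ over $\{0,1,2,3\}$, put $t_I:=\sum_{j<k}i_j\lambda^j$ and $s_I(t):=(t-t_I)/\lambda^k$. Define polynomials in $t$ of degree at most two by
$$q_\emptyset:=0,\qquad q_{Ii}:=q_I-\lambda^{3k}\pi_i(s_I),\qquad D_I:=80\lambda^{3k}(1+s_I^2).$$
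Since $(s-i)^2\le10(1+s^2)$ and $s_{Ii}=(s_I-i)/\lambda$, we have, on all of $\mathbb R$,
$$0\le q_I-q_{Ii}\le D_I/4,\qquad D_{Ii}\le11\lambda D_I. \tag{11}$$
For an infinite word $W$, let $t_W$ and $q_W$ be the limits along its prefixes. If $W$ begins with $Ii$, then
$$0\le q_I-q_W\le D_I/2,\qquad 0\le s_I(t_W)-i\le4\lambda. \tag{12}$$
In particular, distinct infinite words give distinct points. On the set $E$ of these points, define the bounded function $\beta(t_W):=q_W(t_W)$.

We claim that $q_W\le\beta$ on $E$. Let $W'\ne W$, let $I$ be their longest common prefix, and let $k$ be its length. Suppose that $W$ continues with $i$, and put $t':=t_{W'}$. By (12), $|s_I(t')-i|\ge1/2$, so
$$q_W(t')\le q_{Ii}(t')\le q_I(t')-\lambda^{3k}/4.$$
Applying the second estimate in (12) along $W'$ gives
$$\beta(t')\ge q_I(t')-32\lambda^2\sum_{j\ge k}\lambda^{3j}>q_I(t')-\lambda^{3k}/4.$$
This proves the claim.

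Let $Y$ be the space of functions on $E$ spanned by $1,t,t^2,\beta$. Let $K_0$ be its cone of nonnegative functions, and let $e:=1$. Then $\varphi(y)=\sup_Ey$, and the claim gives $\varphi(q_W-\beta)=0$. By (12),
$$B_I:=[q_I-\beta-D_I,\ q_I-\beta+D_I]$$
is a bracket of margin at least $40\lambda^{3k}$. By (11), $B_{Ii}\subset\operatorname{int}(B_I)$.

Suppose that a cut $(w,c)$ meets all four brackets $B_{Ii}$. Then
$$|\langle w,q_{Ii}-\beta\rangle-c|\le11\lambda\langle w,D_I\rangle,\qquad i=0,1,2,3.$$
Combining these inequalities with the coefficients of (10), we obtain $\langle w,D_I\rangle/80\le132\lambda\langle w,D_I\rangle$. This is impossible, because $\langle w,D_I\rangle>0$. Lemma 2 now gives $N_{K_0}(\sigma)=\Omega(L)$.

Since $\dim Y\le4$, we can take $K:=K_0\times\mathbb R_+^{m-\dim Y}$. Embed $Y$ by appending copies of $y(t_*)$ to each $y$, for a fixed $t_*\in E$, and use the image of $e$. The embedding preserves $\varphi$ and strict inequalities, and every cut restricts to a cut on $Y$. Hence the same endpoints define families to which Lemma 2 applies. $\square$

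### 5.4 Subproblems without a linear term

The last result explains why the subproblems of [12] had to be enlarged.

**Proposition 8.** *For a Lorentz cone with $m\ge3$, every method that always takes $c=0$ in (2) needs at least $L/4-O(1)$ outer iterations in the worst case.*

*Proof.* It suffices to construct the endpoints of the brackets in a three-dimensional Lorentz section containing $e$. Identify this section with the cone of nonnegative polynomials of degree at most two on $\mathbb R$, with $e=1+t^2$. For $k\le N$, put $\tau:=4^{-k}$, $\lambda:=2^{k-N}$, and
$$u:=-(3+2^{-k})e,\qquad v:=\lambda\big(\tau^2-(t-t_0)^2\big).$$
Start with $t_0=0$. The two successors $v_\pm$ at level $k+1$ have centers $t_0\pm\tau/2$, so all centers lie in $[-1,1]$. With $s=t-t_0$, we have
$$v-v_\pm=\lambda\big((s\mp\tau)^2+\tfrac38\tau^2\big)\succ0,\qquad v_++v_-=-\lambda\big(4s^2+\tfrac34\tau^2\big)\prec0.$$
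Thus the brackets are strictly nested, and every cut $(w,0)$ is disjoint from one of the two successors. All the brackets lie in $\operatorname{int}[-5e,5e]$ and have margin at least $16^{-N}/2$. Lemma 2 applies whenever $\sigma<16^{-N}/10$. $\square$

## 6 Final remarks

For cone-convex objectives, we have determined the order of the number of scalar searches needed for every hyperbolicity cone and for the worst cone in each dimension. For Lorentz cones, we have also found the leading constant. The results are asymptotic in $\sigma$, and we make no claim about practical performance at values such as $\sigma=0.1$. The lower bounds concern deterministic methods with a black-box inner solver. Their hard instances are piecewise quadratic, with no imposed bound on the Lipschitz constant of the derivative.

Two questions remain open. The first is the optimal dependence on the degree in the second part of Theorem 1, already for semidefinite cones. The second is whether the order $\sqrt L$ holds for every non-polyhedral semialgebraic cone. Proposition 5 supplies the lower bound, while both of our harder examples rely on Cantor sets.
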